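# Sublinear Offline Regret Estimation in Fixed-Horizon MDPs and Its Limits for Decentralized Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully offline reinforcement learning method should report how far its policy is from optimal. This requires the unknown optimal value, which is usually estimated by learning a near-optimal policy. We show that less data suffices. Consider tabular MDPs with $n$ states, a fixed horizon and a fixed number of actions. Transitions are drawn independently from an unknown distribution that covers one optimal policy with coefficient $C$. For large $n$, $C$ between a constant and a small power of $n$, and small errors $\varepsilon\ge(\log n)^{-0.9}$, estimating the optimal value takes $Cn/(\varepsilon^2\log n)$ transitions, up to a factor polylogarithmic in $1/\varepsilon$. Learning needs order $Cn/\varepsilon^2$. The same estimator gives the regret of any covered deterministic Markov policy trained on separate data. For evenly spread data and fixed $C$ and $\varepsilon$, the complexity falls to $n^{1-\tilde\Theta(\varepsilon)}$. Decentralization can remove the saving. For one-step teams with uniformly logged actions, whose two largest observation alphabets have sizes $n_1\ge n_2$, the complexity at fixed small error is $\Theta(n_1/\log(2n_1/n_2))$.

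## 1 Introduction

Offline reinforcement learning (RL) is used when trying out a policy is expensive or unsafe. For the same reason, the decision to deploy a policy or to collect more data must also be made offline. The relevant quantity is the regret, the gap between the optimal return and the return of the current policy. A low return alone does not show whether the policy is poor or the task is hard.

Fellows et al. [1] bound regret by the information loss of a posterior world model. Xiong et al. [2] extend the bound to teams that do not see the global state, and propose an empirical regret for judging whether a dataset is large enough. Their information loss contains the unknown entropy of the environment, and their empirical regret substitutes a fixed reference return for the optimal value. This leaves a basic question open. Can regret be estimated from a dataset that is too small for learning a good policy?

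We answer this question for tabular Markov decision processes (MDPs) with fixed horizon and action count. At fixed accuracy and coverage, $\Theta(n/\log n)$ transitions are necessary and sufficient to estimate the optimal value, although such a dataset misses almost every state. Only one optimal policy needs to be covered, and the data distribution need not be known. For errors down to $(\log n)^{-0.9}$, we also obtain the optimal dependence $\varepsilon^{-2}$, up to logarithms of $1/\varepsilon$. The main tool is a polynomial that approximates the entire Bellman recursion and has degree nearly linear in $1/\varepsilon$ at every fixed depth.

We then study one-step decentralized teams with uniformly logged actions. At fixed accuracy, the saving over learning is of the order of the logarithm of the ratio between the two largest observation alphabets. It disappears when two agents have alphabets of comparable size, even if their observations are conditionally independent given a latent state with four values.

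## 2 Preliminaries

An MDP has at most $n$ states, arranged in layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and $A$ actions. A pair $x=(s,a)$ in layer $h$ produces an outcome $o=(r,s')\sim P(\cdot\mid x)$. Here $r\in\{0,1\}$ and $s'\in\mathcal S_{h+1}$, with $\mathcal S_{H+1}=\{\bot\}$. Rewards in $[0,1]$ reduce to this case by random rounding. A team whose members all see the state is an MDP over joint actions.

The return $J(\pi)$ is the expected sum of rewards divided by $H$. We write $V^\star(s)$ and $Q^\star(x)$ for the optimal values on this scale, and set
$$J^\star=V^\star(s_1),\qquad \operatorname{Regret}(\pi)=J^\star-J(\pi).$$
Let $d^\pi(x)$ be the probability that $\pi$ visits $x$.

The dataset consists of $N$ independent transitions $(x,o)$, with $x\sim\nu$ for an unknown distribution $\nu$. A policy is **$C$-covered** if $d^\pi\le C\nu$. We assume that some deterministic Markov optimal policy $\pi^\star$ is $C$-covered, and write $d^\star=d^{\pi^\star}$. By changing $\pi^\star$ at states it never visits, we may take it to be optimal from every state. The estimator knows the layers and $C$.

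For a class of problems, $N^\star(\varepsilon)$ is the least $N$ for which some estimator satisfies $\mathbb E(\hat J-J^\star)^2\le\varepsilon^2$ throughout the class. Unless stated otherwise, $c$ and $K$ are positive constants that depend only on $H$ and $A$ and may change from line to line.

## 3 Related Work

At fixed horizon, learning an $\varepsilon$-optimal policy under single-policy coverage needs order $Cn/\varepsilon^2$ transitions, and pessimistic methods attain this up to logarithms [3, 4]. Kong, Valiant and Brunskill [5] showed that the optimal value of certain linear contextual bandits can be estimated from fewer samples than learning requires. Lee et al. [6] studied the limits of that phenomenon. Lu et al. [7] study confidence intervals for the optimal value in RL. Sparse sampling [8] avoids any dependence on $n$, but needs a simulator. We know of no earlier offline estimator of the optimal value that uses $o(n)$ transitions in general multi-step tabular MDPs.

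The closest statistical results concern large alphabets. The optimal value of a two-action contextual bandit encodes an $L_1$ distance, whose estimation was settled by Valiant and Valiant [9] and by Jiao, Han and Weissman [10]. Polynomial approximation and moment matching are the standard tools there [11, 12], and they also apply to the entropy rate of a Markov chain [13]. These functionals are sums of local terms. An optimal value instead nests maxima and expectations, so every local term depends on values that must themselves be estimated.

Our polynomial borrows from simulation algorithms. We use multilevel Monte Carlo [14, 15], the output distribution of quantum amplitude estimation [16], and the separation of magnitudes used in quantum mean estimation [17]. Quantum multilevel methods have been developed for nested expectations with oracle access [18, 19]. The passage from quantum algorithms to polynomials is due to Beals et al. [20]. Our estimator is classical, and it must also handle unknown sampling rates, unobserved states and uncovered actions.

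## 4 Methodology

The estimator builds a world model from each of several data batches, evaluates a polynomial approximation of $J^\star$ on averages of these models, and removes the resulting bias.

### 4.1 A Thinned World Model

Let $\Theta$ be the set of nonnegative arrays $\theta=(\theta_x(o))$ whose row masses $u_x=\sum_o\theta_x(o)$ are at most one. We call $\theta\in\Theta$ a **thinning** of the MDP if $\theta_x=u_xP(\cdot\mid x)$ for every $x$.

Split the data into batches of $m$ transitions. In batch $b$, let $N_b(x)$ and $N_b(x,o)$ be the counts of pairs and transitions. Let $N_b^{\rm in}(s)$ count the transitions that enter $s$, with $N_b^{\rm in}(s_1)=m$. For $x=(s,a)$, define
$$\hat\theta^{\,b}_x(o)=\frac{N_b(x,o)}{1+N_b(x)+N_b^{\rm in}(s)/C}.\tag{1}$$
The last term in the denominator limits the influence of a rarely sampled action at a frequently reached state.

**Lemma 4.1.** *The mean $\theta=\mathbb E\hat\theta^{\,b}$ is a thinning, and its row masses satisfy*
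$$\sum_x\frac{d^\star(x)}{u_x}\le H+2+\frac{2Cn}{m}.$$

Sums of this form run over the pairs with $d^\star(x)>0$.

### 4.2 Polynomial Planning

Define flow weights by $w_\theta(s_1)=1$ and $w_\theta(s')=\sum_{s,a,r}w_\theta(s)\,\theta_{s,a}(r,s')$.

**Proposition 4.2.** *For $\varepsilon\in(0,1/2]$ there is an integer $\Lambda\le K\varepsilon^{-1}\log^{6H}(1/\varepsilon)$ with the following property. For every $T\in\{1,2,4,\dots\}$ there is a polynomial $F$ of degree at most $D=T\Lambda$, not depending on $P$, that maps $\Theta$ into $[0,1]$ and satisfies:*

*(a) For every MDP on the given layers and every thinning $\theta$ of it,*
$$|F(\theta)-J^\star|\le\varepsilon\Big(1+T^{-2}\sum_x d^\star(x)/u_x\Big)^{1/2}.$$

*(b) For all $\theta,\theta'\in\Theta$,*
$$|F(\theta)-F(\theta')|\le D^{8H}\sum_{s,a}w_\theta(s)\,\|\theta_{s,a}-\theta'_{s,a}\|_1.$$

Replacing each maximum in the Bellman recursion by its own polynomial would give degree about $\varepsilon^{-H}$. Our construction uses coarse approximations of the next layer many times and fine ones only a few times. It also pays the factor $T$, which compensates for the unknown row masses, only once across all layers. Its approximations are essentially lower bounds, which is why (a) involves only the pairs visited by $\pi^\star$.

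### 4.3 Removing the Bias

Take $D$ batches and let $\bar\theta_j$ be the average of the first $j$ arrays (1). We use the higher-order jackknife [21]:
$$\hat J=\sum_{j=1}^D\omega_jF(\bar\theta_j),\qquad \omega_j=\prod_{1\le i\le D,\ i\ne j}\frac{j}{j-i}.\tag{2}$$

**Lemma 4.3.** *For any polynomial $F$ of degree at most $D$ and any bounded i.i.d. arrays with mean $\theta$, the estimator (2) has mean $F(\theta)$. Moreover, $\sum_j|\omega_j|\le(2e)^D$.*

Appendix A.1 summarizes the procedure. All proofs are in Appendix A.2.

## 5 Regret Analysis

### 5.1 The Sample Complexity of Regret Estimation

**Theorem 5.1.** *Fix $H,A\ge2$. There are constants $c,K,\varepsilon_0,n_0$ such that the following holds whenever*
$$n\ge n_0,\qquad HA\le C\le n^{1/(10H)},\qquad(\log n)^{-0.9}\le\varepsilon\le\varepsilon_0.$$
*For MDPs with a $C$-covered optimal policy,*
$$c\,\frac{Cn}{\varepsilon^2\log n}\ \le\ N^\star(\varepsilon)\ \le\ K\,\frac{Cn}{\varepsilon^2\log n}\,\log^{12H}\frac1\varepsilon.$$
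*The estimator (2) attains the upper bound with $(N+n)\,n^{o(1)}$ arithmetic operations.*

The bounds match up to a constant for each fixed $\varepsilon$. Throughout the stated range, estimation is cheaper than learning by a factor of at least $(\log n)^{1-o(1)}$.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $\pi$ be a $C$-covered deterministic Markov policy chosen independently of the data. The same upper bound holds for estimating $\operatorname{Regret}(\pi)$. The same lower bound holds for the policy that always plays the first action.*

The corollary requires coverage of the optimal policy and the deployed policy, the same two policies as the regret bound in [2].

### 5.2 Evenly Spread Data

When no pair beyond the first layer is much more frequent than average, the saving is a power of $n$.

**Theorem 5.3.** *Fix $H,A\ge2$, $C\ge HA$ and $B\ge1$. Consider MDPs with a $C$-covered optimal policy and with $\nu(s,a)\le B/n$ for all $s\ne s_1$. There are $c,K,\varepsilon_0$, depending on $H,A,B,C$, such that for each $\varepsilon\le\varepsilon_0$ and all sufficiently large $n$,*
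$$n^{1-K\varepsilon}\le N^\star(\varepsilon)\le n^{1-c\varepsilon/\log^{6H}(1/\varepsilon)}.$$

### 5.3 Decentralized Teams

In a one-step team, observations $(z_1,\dots,z_I)$ are drawn from an unknown joint distribution. Agent $i$ sees only $z_i\in[n_i]$ and chooses one of $A$ actions. The law of the shared binary reward depends on all observations and actions, and $J^\star$ is the best value of a decentralized policy. Each data point records the observations, a uniformly random joint action and the reward.

Order the agents so that $n_1\ge n_2\ge\dots\ge n_I$. For fixed $I$ and $A$, learning takes $\Theta(n_1/\varepsilon^2)$ samples, as in a contextual bandit. The value of any fixed policy can be estimated from $O(\varepsilon^{-2})$ samples, so estimating its regret amounts to estimating $J^\star$.

**Theorem 5.4.** *Fix $I,A\ge2$ and $\varepsilon\le0.01$. For one-step teams with $n_1$ sufficiently large,*
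$$N^\star(\varepsilon)=\Theta\!\left(\frac{n_1}{\log(2n_1/n_2)}\right),$$
*with constants depending only on $I$, $A$ and $\varepsilon$.*

Neither evenly spread data nor a small latent world model restores the saving when $n_1=n_2$.

**Proposition 5.5.** *Let $\varepsilon\le1/20$. Consider one-step teams with two agents, two actions each, and observations uniform on $[n]^2$. Then $N^\star(\varepsilon)\ge n/(800\varepsilon^2)$. This holds even if there is a latent state with at most four values, given which the observations are independent and the reward law depends only on the actions.*

In the hard instances, the uniformly random policy has regret either $0$ or $10\varepsilon$. Below the stated sample size, no statistic reliably separates the two cases. This includes validation losses and returns predicted by a world model.

## 6 Conclusion

In fixed-horizon tabular MDPs, regret can be estimated from less data than is needed to make it small. In one-step teams, this advantage is governed by the ratio of the two largest observation alphabets. The results are asymptotic, and our constants grow at least exponentially with the horizon. We leave open the optimal dependence on the horizon, errors below $(\log n)^{-0.9}$, and upper bounds for multi-step decentralized teams.

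## A Appendix

### A.1 Algorithm

1. Take $\Lambda$ from Proposition 4.2. Let $T$ be the largest power of two with $D=T\Lambda\le(\log n)/10$.
2. Form $D$ batches of $m=\lceil Cn/T^2\rceil$ transitions and compute the arrays (1).
3. Evaluate $F(\bar\theta_1),\dots,F(\bar\theta_D)$ by the backward recursion of Appendix A.2.2.
4. Return (2).

### A.2 Proof

We use three standard facts.

- **Markov's and Chebyshev's polynomial inequalities** [22]. Let $p$ have degree at most $D$. If $p$ maps $[0,1]$ into $[0,b]$, then $|p'|\le bD^2$ on $[0,1]$. If $|p|\le b$ on $[0,1]$, then $|p(\rho)|\le b(4\rho)^D$ for $\rho\ge1$.
- **The Efron–Stein inequality** [23]. If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th one, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.
- **Reduction to testing.** Suppose $J^\star\le v$ under one prior and $J^\star\ge v+10\varepsilon$ under another, each with probability at least $0.95$. An estimator with mean squared error at most $\varepsilon^2$ errs by $5\varepsilon$ or more with probability at most $0.04$. Its existence therefore forces the two data laws to have total variation distance at least $0.8$.

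#### A.2.1 Proof of Lemma 4.1

Let $x=(s,a)$ and $\lambda_x=m\nu(x)$. A transition that leaves $s$ does not enter $s$. By symmetry among the transitions in a batch,
$$\mathbb E\hat\theta^{\,b}_x(o)=\lambda_xP(o\mid x)\ \mathbb E\frac1{2+\tilde N(x)+\tilde N^{\rm in}(s)/C},$$
where the tildes denote counts among the other $m-1$ transitions, with $\tilde N^{\rm in}(s_1)=m$. The last factor does not depend on $o$, and $\Theta$ is convex. Hence the mean is a thinning.

Jensen's inequality gives $1/u_x\le1+(2+\mathbb EN_b^{\rm in}(s)/C)/\lambda_x$. Since $d^\star(x)\le C\lambda_x/m$,
$$\frac{d^\star(x)}{u_x}\le d^\star(x)+\frac{2C}m+\frac{\mathbb EN_b^{\rm in}(s)}m.\tag{3}$$
At most one pair per state has $d^\star(x)>0$. Sum (3) using $\sum_xd^\star(x)=H$ and $\sum_sN_b^{\rm in}(s)\le2m$. ∎

#### A.2.2 Proof of Proposition 4.2

Say that a random variable depending on a parameter has **degree at most $d$** if it takes values in a fixed finite set and each of its probabilities is a polynomial of degree at most $d$ in the parameter. Applying a function does not increase the degree. The degree of an independent tuple is at most the sum of the degrees.

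**Step 1: a lower estimate of a probability.** For every integer $d\ge1$ and $\delta\in(0,1/2)$, we construct a variable $\Psi_d(y)$ of degree $O(d\log(1/\delta))$ in $y\in[0,1]$ such that
$$\Pr\big[\,y-\sqrt y/d\le\Psi_d(y)\le y\,\big]\ge1-\delta.\tag{4}$$

Write $y=\sin^2\phi$ with $\phi\in[0,\pi/2]$, and let $M=13d$. Draw $j\in\mathbb Z_M$ with probability
$$\frac{\sin^2(M\psi_j)}{M^2\sin^2\psi_j}=\frac1M\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)e^{2\mathrm ik\psi_j},\qquad\psi_j=\phi-\frac{\pi j}M,$$
and output $|\sin(\pi j/M)|$. The right side shows that these probabilities sum to one. The indices $j$ and $-j$ give the same output, so the output law is even in $\phi$. It is therefore a polynomial of degree less than $M$ in $\cos2\phi=1-2y$.

The two grid points adjacent to $\phi$ have total probability at least $8/\pi^2$ [16]. Both give an output within $\pi/M<1/(4d)$ of $\sqrt y$. The median $\xi$ of $O(\log(1/\delta))$ independent copies is thus within $1/(4d)$ of $\sqrt y$ with probability at least $1-\delta$. Then $\Psi_d(y)=(\xi-1/(4d))_+^2$ satisfies (4).

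**Step 2: compensating for the row mass.** Put $G_0=1$. For $j\ge1$, define
$$G_j(\sin^2\phi)=\prod_{0\le i<j+\log_2T}\cos^2(2^i\phi)=\frac{\sin^2(2^jT\phi)}{(2^jT\sin\phi)^2}.$$
This is a polynomial in $u=\sin^2\phi$ of degree less than $2^jT$. On $[0,1]$ it satisfies
$$0\le G_j\le G_{j-1}\le1,\qquad G_j(0)=1,\qquad G_j(u)\le\frac1{4^jT^2u}.$$
In particular, $q_j(u)=(G_{j-1}(u)-G_j(u))/u$ is a polynomial that is nonnegative on $[0,1]$.

**Step 3: the recursion.** Fix an integer $L\ge1$ and put $\delta=4^{-L}/(AL(L+1))$. For $\theta\in\Theta$, $s\in\mathcal S_h$ and $1\le\ell\le L$, we define a variable $X_{s,\ell}\in[0,v_h]$, where $v_h=(H-h+1)/H$. Start from $X_{\bot,\ell}=0$.

For a pair $x=(s,a)$, draw $\tau\in\{1,\dots,L,\infty\}$ with $\Pr(\tau>j)=G_j(u_x)$ for $j\le L$. Independently draw $(r,s')\sim\theta_x/u_x$. If $u_x=0$, then $\tau=\infty$ and the outcome is irrelevant. Given $s'$, draw independent copies of $X_{s',1},\dots,X_{s',L}$. Set
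$$Y_0=0,\qquad Y_j=\mathbf 1\{\tau\le j\}\Big(\frac rH+\max_{i\le j}X_{s',i}\Big).$$
The increments $\Delta_j=Y_j-Y_{j-1}$ lie in $[0,1]$. Round $\Delta_j$ down to a multiple of $2^{-L}$ and write the result in binary as $\sum_{i=0}^L2^{-i}b_{j,i}$. The numbers $y_{j,i}=\Pr(b_{j,i}=1)$ satisfy
$$\mathbb EY_\ell-L2^{-L}\le\sum_{j\le\ell}\sum_i2^{-i}y_{j,i}\le\mathbb EY_\ell,\qquad2^{-i}\sqrt{y_{j,i}}\le\|\Delta_j\|_2.\tag{5}$$

With all copies of $\Psi$ independent, define
$$Z_{x,\ell}=\sum_{j=1}^{\ell}\sum_{i=0}^L2^{-i}\,\Psi_{2^{\ell-j}}(y_{j,i}).$$
Let $X_{s,\ell}$ be $\min\{v_h,\max_aZ_{(s,a),\ell}\}$, rounded down to a multiple of $2^{-L}$. Finally, set $F(\theta)=\mathbb EX_{s_1,L}$.

**Step 4: the degree.** We show that $X_{s,\ell}$ has degree at most $2^\ell D_h$ in $\theta$, where $D_{H+1}=T$ and $D_h=KL^3D_{h+1}$ for an integer constant $K$.

For $k\le L$, the event that $\tau=k$ and the outcome is $o$ has probability $q_k(u_x)\theta_x(o)$. By induction, $y_{j,i}$ is therefore a polynomial of degree at most
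$$2^jT+\sum_{k\le j}2^kD_{h+1}\le3\cdot2^jD_{h+1}.$$
Composing with $\Psi_{2^{\ell-j}}$ gives degree at most $KL\,2^\ell D_{h+1}$, whatever the value of $j$. The variable $X_{s,\ell}$ is a function of at most $AL(L+1)$ such independent variables, which proves the claim.

**Step 5: the error.** Let $\theta$ be a thinning. Put $\beta(\bot)=0$, and for $x=(s,\pi^\star(s))$ put
$$\beta(s)^2=1+\frac1{T^2u_x}+\mathbb E\big[\beta(s')^2\mid x\big].$$
Infinite values are allowed and make the corresponding bounds trivial. With $\alpha_h=(17L^3)^{H+1-h}$, we prove by backward induction that
$$\|(X_{s,\ell}-V^\star(s))_+\|_2\le\alpha_h2^{-L},\qquad\|(V^\star(s)-X_{s,\ell})_+\|_2\le\alpha_h\beta(s)2^{-\ell}.\tag{6}$$

Both bounds hold at $\bot$. For $s\in\mathcal S_h$, write $\alpha=\alpha_{h+1}$ and $Y^\star=r/H+V^\star(s')$, so that $\mathbb EY^\star=Q^\star(x)$. For every action, the first inductive bound gives
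$$\|(Y_j-Y^\star)_+\|_2\le L\alpha2^{-L}.\tag{7}$$
For the action $\pi^\star(s)$ and $j\ge1$, splitting on the event $\tau>j$ gives
$$\mathbb E(Y^\star-Y_j)_+^2\le G_j(u_x)+\alpha^24^{-j}\,\mathbb E\beta(s')^2\le\alpha^2\beta(s)^24^{-j}.$$
For this action it follows that
$$\|Y_j-Y^\star\|_2\le2L\alpha\beta(s)2^{-j},\qquad\|\Delta_j\|_2\le6L\alpha\beta(s)2^{-j}.\tag{8}$$
Here the first inequality also holds at $j=0$, because $0\le Y^\star\le1$.

With probability at least $1-4^{-L}$, every copy of $\Psi$ used in $X_{s,\ell}$ satisfies the inequalities in (4). On this event, (5) and (7) give $Z_{x,\ell}\le V^\star(s)+L\alpha2^{-L}$ for every action. For the action $\pi^\star(s)$, (5) and (8) give
$$Z_{x,\ell}\ \ge\ \mathbb EY_\ell-L2^{-L}-(L+1)\sum_{j\le\ell}2^{j-\ell}\|\Delta_j\|_2\ \ge\ V^\star(s)-15L^3\alpha\beta(s)2^{-\ell}.$$
Clipping at $v_h\ge V^\star(s)$ increases neither error. Rounding and the failure event each contribute at most $2^{-L}$ in $L^2$. This proves (6).

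Now $\beta(s_1)^2=H+T^{-2}\sum_xd^\star(x)/u_x$, and (6) gives $|F(\theta)-J^\star|\le\alpha_1\beta(s_1)2^{-L}$. Choose the least $L\ge1$ with $\sqrt H(17L^3)^H2^{-L}\le\varepsilon$. This proves (a). It also gives $L\le K\log(1/\varepsilon)$ and $2^L\le KL^{3H}/\varepsilon$. Hence $\Lambda=2^LD_1/T$ obeys the stated bound.

**Step 6: the sensitivity.** Let $\eta(s)$ be the largest total variation distance, over $\ell$, between the laws of $X_{s,\ell}$ under $\theta$ and $\theta'$. Two applications of Markov's inequality give $0\le q_k\le D^2$ and $|q_k'|\le D^4$ on $[0,1]$. Thus $\theta_x\mapsto q_k(u_x)\theta_x$ is $2D^4$-Lipschitz in the $\ell_1$ norm.

We can write $y_{j,i}=\sum_{k\le j}\sum_oq_k(u_x)\theta_x(o)\varphi_{k,o}$, where $\varphi_{k,o}$ is the probability of an event determined by $X_{s',1},\dots,X_{s',L}$. That probability changes by at most $L\eta(s')$ between $\theta$ and $\theta'$. Therefore
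$$|y_{j,i}(\theta)-y_{j,i}(\theta')|\le2L^2D^4\Big(\|\theta_x-\theta'_x\|_1+\sum_o\theta_x(o)\eta(s')\Big).$$
By Markov's inequality again, the law of each $\Psi$ is $D^2$-Lipschitz in total variation. There are at most $2L^2$ copies per action, and $4L^4\le D^2$. Hence
$$\eta(s)\le D^8\sum_a\Big(\|\theta_{s,a}-\theta'_{s,a}\|_1+\sum_o\theta_{s,a}(o)\eta(s')\Big).$$
Unrolling this recursion from $s_1$ proves (b). ∎

#### A.2.3 Proof of Lemma 4.3

Expand a monomial of degree $d\ge1$ in $\bar\theta_j$, and group the terms according to which factors come from the same batch. A partition of the factors into $p$ groups has coefficient $j(j-1)\cdots(j-p+1)/j^d$. This is a polynomial in $1/j$ of degree at most $d-1$. Its constant term is one if $p=d$ and zero otherwise.

Thus $\mathbb EF(\bar\theta_j)$ is a polynomial in $1/j$ of degree less than $D$, with constant term $F(\theta)$. The $\omega_j$ are the Lagrange weights that evaluate it at zero from the nodes $1,1/2,\dots,1/D$. Finally, $|\omega_j|=\binom Dj j^D/D!\le\binom Dje^D$. ∎

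#### A.2.4 Proof of Theorem 5.1 and Corollary 5.2

**Sample size and bias.** Use the parameters of Appendix A.1. Since $\varepsilon\ge(\log n)^{-0.9}$, we have $\Lambda=o(\log n)$. So $T$ exists for large $n$, and $T\ge\log n/(20\Lambda)$. Hence
$$N=Dm\le40\,Cn\Lambda^2/\log n.$$
By Lemma 4.1, Proposition 4.2(a) and Lemma 4.3, the bias is at most $\varepsilon\sqrt{H+5}$.

**Variance.** Let $\kappa=1+300\log n$, and let $\mathcal E$ be the event that
$$1+N_b^{\rm in}(s)\le\kappa\,(1+N_{b'}^{\rm in}(s))\quad\text{for all }s,b,b'.$$
By Chernoff bounds, a binomial count with mean at least $50\log n$ is within a factor two of its mean, and a count with smaller mean is at most $300\log n$. Each statement fails with probability at most $2n^{-6}$. So $\Pr(\mathcal E^c)\le2Dn^{-5}$.

Fix $j$, write $w=w_{\bar\theta_j}$, and set
$$R_h=\max_{s\in\mathcal S_h,\ b}\ \frac{w(s)}{1+N_b^{\rm in}(s)}.$$
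Then $R_1\le1/m$. The denominator in (1) is at least $(1+N_b^{\rm in}(s))/C$. Consequently $w(s')\le CR_h\max_bN_b^{\rm in}(s')$ for $s'\in\mathcal S_{h+1}$. On $\mathcal E$ this gives $R_h\le(C\kappa)^{h-1}/m$.

Delete one transition $(x,r,s')$ from its batch, keeping $N_b^{\rm in}(s_1)=m$. In the $\ell_1$ norm, row $x$ changes by at most $2$ divided by its denominator. Each of the $A$ rows at $s'$ changes by at most $1$ divided by its denominator. No other row changes. By Proposition 4.2(b), on $\mathcal E$ the value $F(\bar\theta_j)$ changes by at most $\Gamma/m$, where $\Gamma=(A+2)(C\kappa D^8)^H$. Off $\mathcal E$ it changes by at most one. The Efron–Stein inequality gives
$$\operatorname{Var}F(\bar\theta_j)\le D\Gamma^2/m+2DNn^{-5}.\tag{9}$$

Here $\Gamma^2\le n^{1/5+o(1)}$ and $m\ge n^{1-o(1)}$, so (9) is at most $n^{-4/5+o(1)}$. Since $(2e)^D\le n^{1/5}$, the standard deviation of $\hat J$ is at most $n^{-1/5+o(1)}\le\varepsilon$. Rescaling $\varepsilon$ by a constant proves the upper bound.

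**Running time.** Each $X_{s,\ell}$ and each $\Psi$ takes $O(2^L)$ values, and $X_{s,\ell}$ depends on $O(L^2)$ copies of $\Psi$. Enumerating their values costs $\exp(O(L^3))\operatorname{poly}(D)$ operations per state and per nonzero entry of $\bar\theta_j$. This is $n^{o(1)}$, because $L=O(\log\log n)$.

**Lower bound.** We use the following result of [10]. If $n'$ is large and $n'/\log n'\le M\le n'^2$, there is a known distribution $q$ on $[n']$ such that every estimator of $\|p-q\|_1$ from a Poisson($M$) number of samples of $p$ has worst-case mean squared error at least $cn'/(M\log M)$.

Let $n'=n-H$, and build the following MDP.

- Every action at $s_1$ leads to $s\sim(p+q)/2$.
- At $s$, action 1 pays one with probability $p(s)/(p(s)+q(s))$. The other actions pay one with the complementary probability.
- Layer 2 also has an unreachable dummy state, and each later layer has a single state. All remaining rewards are zero.

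Then $HJ^\star=1/2+\|p-q\|_1/4$. Give each of $(s,1)$ and $(s,2)$ mass $(p(s)+q(s))/(2C)$ under $\nu$. Give mass $1/C$ to action 1 in every other layer, and put the rest on the dummy state. This is possible because $C\ge H+1$, and it makes an optimal policy $C$-covered.

To simulate a transition involving $[n']$, toss a fair coin and draw $s$ from $p$ or $q$ accordingly. In layer 2, action 1 pays exactly when $p$ was used, and action 2 pays otherwise. Thus each transition needs one sample of $p$ with probability at most $3/C$, and none otherwise.

Suppose $N$ transitions suffice, and put $M=\max\{12N/C,\ n'/\log n'\}$. If $M>n'^2$, the claimed bound already holds. Otherwise, Poisson($M$) samples are enough for the simulation except with probability $2e^{-cM}$. Clipping the resulting estimate of $\|p-q\|_1$ to $[0,2]$ gives
$$\frac{cn'}{M\log M}\le16H^2\varepsilon^2+8e^{-cM}\le17H^2\varepsilon^2.$$
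So $M\ge cn/(\varepsilon^2\log n)$. For small $\varepsilon_0$ this exceeds $n'/\log n'$, hence $M=12N/C$ and the lower bound follows.

**The corollary.** Redirect every action other than $\pi(s)$ to a new chain of states, with zero reward on that action and thereafter. Modify the logged transitions in the same way. In the new MDP, $\pi$ is optimal and $C$-covered, and the optimal value is $J(\pi)$. Apply the upper bound to both MDPs and subtract. In the lower-bound construction, the policy that always plays action 1 is $C$-covered and has the known value $1/(2H)$. ∎

#### A.2.5 Proof of Theorem 5.3

**Upper bound.** Let $T$ be the least power of two with $T^2\ge H+6+4BC$. Put
$$D=T\Lambda,\qquad\rho=n^{1/(10D)},\qquad m=\lfloor n/(B\rho)\rfloor.$$
Write $\theta^{(t)}$ for $\theta$ with all rows beyond the first layer multiplied by $t$. Apply (2) to the polynomial $\theta\mapsto F(\theta^{(\rho)})$.

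For the mean array $\theta$, the scaled rows have mass $\rho u_x\le\rho m\nu(x)\le1$. So $\theta^{(\rho)}$ is a thinning. By (3), the first layer contributes at most $4$ to the sum in Proposition 4.2(a) when $n$ is large. The other layers contribute at most $(H+2+2Cn/m)/\rho\le H+2+4BC$. The bias is therefore at most $\sqrt2\,\varepsilon$.

For any $\theta,\theta'\in\Theta$, the map $t\mapsto F(\theta^{(t)})-F(\theta'^{(t)})$ is a polynomial of degree at most $D$. On $[0,1]$ it is bounded in absolute value both by one and by the right side of Proposition 4.2(b). At $t=\rho$, these bounds grow by a factor of at most $(4\rho)^D$. Repeating the proof of (9), the standard deviation of the estimator is at most
$$(8e)^Dn^{1/10}\big(D\Gamma^2/m+2DNn^{-5}\big)^{1/2}.$$
This tends to zero, because $D$ is fixed, $\Gamma$ is polylogarithmic and $m\ge n^{0.9}/(2B)$. Finally, $N=Dm\le n^{1-1/(20D)}$ for large $n$. Rescale $\varepsilon$.

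**Lower bound.** Give each layer after the first $n'=\lfloor(n-1)/(H-1)\rfloor$ states, and let every transition be uniform on the next layer. Let $\nu$ choose a uniform layer and then a uniform pair in it. Both conditions on $\nu$ hold for large $n$. Only the last layer pays. There, action 1 pays with probability $p_s$ and the other actions with probability $1-p_s$. Thus
$$HJ^\star=\frac12+\frac1{n'}\sum_s\Big|p_s-\frac12\Big|.$$

By Bernstein's theorem on approximating $|t|$ and duality (see [11]), there are two laws on $[0,1]$ that have the same first $k$ moments and whose values of $\mathbb E|p-1/2|$ differ by at least $c/k$. Draw the $p_s$ independently from one law or the other. For $k=\lfloor c'/\varepsilon\rfloor$ with $c'$ small, the optimal values concentrate around two numbers more than $10\varepsilon$ apart.

Conditional on the sampled pairs, the two data laws agree unless some last-layer state is sampled more than $k$ times. That event has probability at most $n'(N/n')^{k+1}$, which tends to zero for $N\le n^{1-2/k}$. The reduction to testing completes the proof. ∎

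#### A.2.6 Proof of Theorem 5.4

In this proof, constants may depend on $I$, $A$ and $\varepsilon$.

**Upper bound.** There are at most $A^{In_1}$ deterministic joint policies. By Hoeffding's inequality, maximizing their importance-weighted empirical values gives $N^\star\le Kn_1$. We may therefore assume that $n_1/n_2$ exceeds a large constant.

Fix deterministic policies $\pi$ for agents $2,\dots,I$, and set the logged reward to zero whenever their logged actions disagree with $\pi$. Agent 1 then faces a contextual bandit. Let $p$ be the law of its observation $s$, and let $V_\pi(s)$ be its optimal value at $s$. Then
$$J^\star=A^{I-1}\max_\pi\sum_sp(s)V_\pi(s).$$

Take $F$ from Proposition 4.2 with $H=1$. Use batches $0,\dots,D$ of size $m=\lceil n_1/T^2\rceil$, and let $N_0(s)$ count $s$ in batch 0. For $b\ge1$, form the rows (1) with denominator $1+N_b(s,a)+N_0(s)$. Let $\hat V_\pi(s)$ be the estimator (2) computed from the rows at $s$, and put
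$$\hat J_\pi=\frac1m\sum_sN_0(s)\hat V_\pi(s).$$

Condition on batch 0. As in Lemma 4.1, the mean rows form a thinning. Their mass $u_s$ does not depend on $\pi$ or on the action, and
$$1/u_s\le1+\frac{A(2+N_0(s))}{mp(s)}.$$
Using $\mathbb EN_0(s)^2\le mp(s)+m^2p(s)^2$, we obtain
$$\mathbb E\sum_s\frac{N_0(s)}{mu_s}\le1+A+\frac{3An_1}m.$$
Proposition 4.2(a) and Jensen's inequality now give
$$\mathbb E\max_\pi\Big(\mathbb E[\hat J_\pi\mid\text{batch }0]-\frac1m\sum_sN_0(s)V_\pi(s)\Big)^2\le(2+4A)\varepsilon^2.$$

Replacing one sample in batches $1,\dots,D$ is a deletion followed by an insertion. Each changes one row, at some $s$, by at most $2/(1+N_0(s))$. So $\hat J_\pi$ changes by at most $4(2e)^DD^8/m$. Apply McDiarmid's inequality to these batches, Hoeffding's inequality to batch 0, and a union bound over the at most $A^{(I-1)n_2}$ choices of $\pi$. The largest remaining fluctuation then has mean square at most $e^{KT}n_2/n_1$.

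Choose the largest power of two $T$ for which this is at most $\varepsilon^2$. Then $T=\Theta(\log(n_1/n_2))$ and $N=(D+1)m\le Kn_1/T$. Output $A^{I-1}\max_\pi\hat J_\pi$ and rescale $\varepsilon$.

**Lower bound.** We use two agents with actions $\pm1$. Other agents have no effect, and other actions earn zero. Agent 2 uses only $n'=\min\{n_2,\lfloor n_1/10^4\rfloor\}$ observations. Let $k=\lceil\log(400n_1/n')\rceil$, so that $k\le K\log(2n_1/n_2)$.

*A distribution of rates and signs.* Put $\zeta=1/(40k)$ and $\lambda_0=\zeta/20000$. Let $\lambda_1,\dots,\lambda_{k+1}$ be the extremal points of the degree-$k$ Chebyshev polynomial of the interval $[\zeta,\zeta+k/40]$. Let $g_i$ be the Lagrange weights, so that $f(\lambda_0)=\sum_ig_if(\lambda_i)$ for polynomials $f$ of degree at most $k$. Their signs alternate. Hence $\sum_i|g_i|$ is the absolute value of that Chebyshev polynomial at $\lambda_0$, which is at most
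$$\cosh\big(k\operatorname{arcosh}(1+2/k^2)\big)\le\cosh2<4.$$

Define a law for $(\lambda,t)$ by giving relative weight $1$ to $(\lambda_0,+1)$ and relative weight $|g_i|(\lambda_0/\lambda_i)^2$ to $(\lambda_i,-\operatorname{sgn}g_i)$. Then $\lambda_0\le\lambda\le k/20$, and
$$\mathbb E[t\lambda^j]=0\quad(2\le j\le k+2),\qquad\mathbb E\big[\lambda\mathbf 1\{\lambda\ne\lambda_0\}\big]\le\lambda_0/5000.\tag{10}$$
Let $W\sim\operatorname{Poisson}(\lambda)$. Expanding $e^{-\lambda}$ and using (10) gives
$$\sum_{i\ge2}\big|\mathbb E[t\mathbf 1\{W=i\}]\big|\le\sum_{j>k}\frac{(k/10)^j}{j!}\le e^{-k}.\tag{11}$$

*The two priors.* Independently for each $s\in[n_1]$, draw $(\lambda_s,t_s)$ from this law and two uniform indices $j_{s,1},j_{s,2}\in[n']$. In an episode, agent 1 sees $s$ with probability proportional to $\lambda_s$. Agent 2 sees $j_{s,i}$ for a uniform $i\in\{1,2\}$. The reward is $\mathbf 1\{a_1a_2=b_{s,i}\}$, where the signs $b_{s,i}$ are chosen as follows.

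- Under the null prior, all the signs are independent and uniform.
- Under the planted prior, draw $\sigma\in\{\pm1\}^{n'}$ and the signs $b_{s,1}$ uniformly. Set $b_{s,2}=b_{s,1}\,t_s\,\sigma(j_{s,1})\,\sigma(j_{s,2})$.

*The values differ.* By (10), with probability at least $0.99$ the observations with $\lambda_s\ne\lambda_0$ have total probability at most $0.02$. Under the planted prior, let agent 2 play $\sigma$. Agent 1 can then win surely whenever $t_s=1$, so $J^\star\ge0.98$.

Under the null prior, fix a deterministic policy for agent 2. The best response at $s$ earns $1$ or $1/2$, each with probability one half, independently over $s$. By Hoeffding's inequality, except with probability $2^{n'}e^{-n_1/200}=o(1)$, no policy earns $1$ at more than $0.55n_1$ observations. Each $s$ with $\lambda_s=\lambda_0$ has probability at most $1/n_1$. Hence $J^\star\le1/2+(0.55+0.02)/2<0.8$.

*The data laws are close.* Give the estimator $W_s\sim\operatorname{Poisson}(\lambda_s)$ episodes at each $s$, in random order. With probability $1-o(1)$ this supplies at least $n_1\lambda_0/2$ independent episodes.

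If $W_s\le1$, the data at $s$ involve at most one sign $b_{s,i}$, which is uniform and independent of the other data under both priors. If $W_s\ge2$, generate $t_s$ from $W_s$ as follows. With probability $|\mathbb E[t_s\mid W_s]|$, *mark* $s$ and let $t_s$ be the sign of this conditional mean. Otherwise let $t_s$ be a fresh uniform sign. By (11), each $s$ is marked independently with probability at most $e^{-k}$.

The marked pairs $\{j_{s,1},j_{s,2}\}$ form a multigraph on $[n']$. Counting loops and parallel edges as cycles, its expected number of cycles is at most
$$\sum_{\ell\ge1}(2n_1e^{-k}/n')^\ell<0.01.$$
On a forest, the edge products $\sigma(j)\sigma(j')$ are independent and uniform. Unmarked observations with $W_s\ge2$ have their own uniform signs $t_s$. So whenever the multigraph is a forest, the two data laws agree given the counts, marks and indices. Their total variation distance is therefore below $0.01$. The reduction to testing gives $N^\star\ge n_1\lambda_0/2\ge cn_1/k$. ∎

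#### A.2.7 Proof of Proposition 5.5

We use the second-moment argument for planted partitions [24]. Under the null, the reward is a fair coin and $J^\star=1/2$. Under the alternative, draw $\sigma_1,\sigma_2\in\{\pm1\}^n$ uniformly and put $\vartheta=20\varepsilon$. For actions $a_1,a_2\in\{\pm1\}$, pay one with probability
$$\tfrac12\big(1+\vartheta\,a_1a_2\,\sigma_1(z_1)\sigma_2(z_2)\big).$$
The latent state $(\sigma_1(z_1),\sigma_2(z_2))$ has the required properties. Playing $a_i=\sigma_i(z_i)$ attains $J^\star=1/2+10\varepsilon$.

Let $U_1,U_2$ be independent averages of $n$ uniform signs, and put $t=N\vartheta^2/n$. For $t<1$, the $\chi^2$ divergence of the alternative mixture from the null satisfies
$$1+\chi^2=\mathbb E(1+\vartheta^2U_1U_2)^N\le\mathbb Ee^{N\vartheta^2U_1U_2}\le\mathbb Ee^{t^2nU_1^2/2}\le(1-t^2)^{-1/2}.$$
The last step holds because the even moments of $\sqrt n\,U_1$ are at most those of a standard Gaussian. If $N\le n/(800\varepsilon^2)$, then $t\le1/2$, and the total variation distance is at most $\sqrt{\chi^2}/2<0.2$. The reduction to testing completes the proof. ∎
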